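# The Optimal In-Context AR(1) Predictor Explodes after Order N² log N Self-Generated Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Tseran and Imaizumi (2026) study a transformer that approximates the least-squares predictor of an AR(1) process from a context of $N$ tokens. We ask what this predictor generates when its own samples are fed back into the context. We prove that, on the time scale $N^2$, the fitted coefficient converges to the height of a Brownian motion on the two-dimensional sphere. This limit never reaches the unit roots $\pm1$, but the generator does. With probability tending to one, its output grows exponentially forever, and the onset time divided by $\frac14N^2\log N$ converges to a standard exponential law. Shrinking the coefficient by a factor $1-\theta/(N-1)$, which preserves consistency and efficiency, delays the loss of stability to at least $N^{2+\theta/2-o(1)}$ tokens. The proof combines an averaging estimate that is uniform up to the unit-root scale with an explicit time-reversible version of the generator.

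## 1 Introduction

In the model of Tseran and Imaizumi (2026), every prompt is drawn from an AR(1) process with its own coefficient. A linear attention head computes the sample variance $v_N$, the lag-one covariance $c_N$ and the last token $x_N$. An MLP then approximates $(c_N/v_N)x_N$. This predictor is optimal in the sense that $c_N/v_N$ is consistent and asymptotically efficient.

That notion of optimality concerns one prediction from a genuine prompt. An autoregressive model is also used to generate: it samples a token, appends it, and drops the oldest one. After $N$ steps it is estimating second moments from its own output. Does the optimal predictor of a stable process generate a stable process, and for how long?

**Contributions**

- We identify the diffusion followed by the in-context coefficient during generation (Theorem 4.1(a)).
- We prove that generation becomes permanently explosive, and find the limit law of the explosion time with its sharp constant (Theorem 4.1(b)).
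- We show that least squares is a critical case: shrinkage of order $1/N$ lengthens the stable period by a power of $N$ (Theorem 4.1(c)).
- We give a closed-form invariant measure, valid at every $N$, for a slight modification of the generator (Lemma 4.6).

## 2 Related work

**In-context learning of linear dynamics** Cole et al. (2025), Vlădărean et al. (2026) and Tseran and Imaizumi (2026) analyze prediction from contexts produced by the true system. Ott (2026) and Xu and Fang (2026) discuss degeneration during long generation in other settings. Sampling from a predictor with a growing context underlies martingale posteriors (Fong et al., 2023; Falck et al., 2024). Our context has fixed length, so its estimation error does not decay.

**Learning from self-generated data** Repeated retraining on synthetic samples can cause model collapse (Shumailov et al., 2024). For discrete distributions it is related to Wright–Fisher drift (Reali and Griffiths, 2010; Riis, 2026). Honkapohja and Mitra (2003) study self-referential learning with bounded memory in economics.

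The closest work is Jangjoo et al. (2025). They derive a diffusion approximation, with inverse Fisher information as its covariance, for exponential families refitted on successive independent batches. We treat dependent data, with refitting after every token. We also follow the process beyond the range of the diffusion approximation, which in our problem predicts no explosion at all. We know of no earlier result on the explosion time of this generator.

**Techniques** Removing fast terms by correctors is standard in averaging theory (Kushner, 1984). Power and logarithmic test functions for critical chains go back to Lamperti (1960). Our reversible modification was suggested by the theory of densities with Gaussian conditionals (Arnold et al., 1999). We use it through the classical time-reversal duality for Green functions.

## 3 Preliminaries

**Notation** Put $n=N-1$ and $\ell=\log n$. The prompt is $x_{-n},\dots,x_0$. The context window at time $t$ is $X_t=(x_{t-n},\dots,x_t)$, and $J_t=\{t-n,\dots,t-1\}$. The letter $I$ denotes an interval of integers. Constants $c,C>0$ may change between lines.

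### 3.1 The predictor

Define

$$S_t=\sum_{s\in J_t}x_s^2,\qquad a_t=\frac1{S_t}\sum_{s\in J_t}x_sx_{s+1},\qquad R_t=\sum_{s\in J_t}(x_{s+1}-a_tx_s)^2=S_{t+1}-a_t^2S_t.\tag{1}$$

The optimal predictor maps $X_t$ to $a_tx_t$. Note that $S_{t+1}$ is a function of $X_t$.

### 3.2 Generation

Fix $\theta\ge0$, and let $\xi_1,\xi_2,\dots$ be independent standard Gaussians, independent of the prompt. Generate

$$x_{t+1}=(1-\theta/n)\,a_tx_t+\sigma_t\xi_{t+1}.\tag{2}$$

Our object is the **standard chain**, with $\sigma_t=1$. For $\theta=0$ it samples from the optimal predictor at the true noise level. The proof also uses the **balanced chain**, with $\theta=0$ and $\sigma_t^2=S_{t+1}/S_t$.

The first unstable time and the last non-explosive time are

$$T=\inf\{t\ge0:|a_t|\ge1\},\qquad T'=\sup\{t\ge0:|a_t|\le1\}.$$

### 3.3 Challenges of the problem

The state has dimension $N$, and $a_t$ is not Markov. Its drift depends on the correlation between $a_t$ and the token it multiplies, so it cannot be read off from the ordinary bias of least squares. Moreover, explosion is decided where $1-|a_t|$ is of order $1/N$. There the correlation time is comparable to the context length, and averaging is unavailable.

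## 4 Long-run behavior of the generated sequence

**Theorem 4.1** (Diffusion and explosion). *Fix $\alpha_*\in(-1,1)$ and $\theta\ge0$. Start the standard chain from a stationary Gaussian AR(1) prompt with coefficient $\alpha_*$ and unit noise. Let $N\to\infty$.*

*(a) The process $(a_{\lfloor n^2r\rfloor})_{r\ge0}$ converges in law, on compact time intervals, to the solution of*

$$dY_r=-(4+2\theta)Y_r\,dr+2\sqrt{1-Y_r^2}\,dB_r,\qquad Y_0=\alpha_*.\tag{3}$$

*(b) Suppose $\theta=0$. With probability tending to one, $a_t$ and $x_{t+1}/x_t$ converge as $t\to\infty$ to a common limit $a_\infty$ with $1<|a_\infty|\le1+\ell^2/n$. Moreover, $(T'-T)/N^2\to0$ in probability, and*

$$\mathbb P\big(T>r\,N^2\log N\big)\longrightarrow e^{-4r}\qquad\text{for every }r>0.$$

*(c) Suppose $\theta>0$. Then $\mathbb P(T\le N^{2+\theta/2-\varepsilon})\to0$ for every $\varepsilon>0$.*

*Remark 4.2* (Interpretation). For integer $\theta$, (3) describes one coordinate of Brownian motion on the sphere of dimension $2+\theta$, run at a constant speed. Its invariant density is proportional to $(1-y^2)^{\theta/2}$.

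For $\theta=0$, the prompt is forgotten at the rate $\mathbb EY_r=\alpha_*e^{-4r}$, and the coefficient becomes uniform on $(-1,1)$. This is the training prior of Tseran and Imaizumi with its stability margin removed. The logarithm in (b) arises because two-dimensional Brownian motion needs logarithmic time to find a small neighborhood of a point.

**Proof outline**

1. We compute the mean and variance of the coefficient's increment over a block of many windows (Lemma 4.4).
2. We use these estimates to find when the coefficient comes within order $1/N$ of a unit root (Lemma 4.5).
3. We use time reversal (Lemma 4.6) to show that explosion follows almost immediately (Lemma 4.7).

Appendix A combines these steps.

### Step 1. Averaging over one block

To $\alpha\in(-1,1)$ we attach the scales

$$V=\frac1{1-\alpha^2},\quad h=\sqrt{\frac Vn},\quad u=\frac1{\sqrt{nV}},\quad\lambda=\log\frac1h,\quad m=\lceil h^{-1/100}\rceil,\quad\langle I\rangle=|I|+V.$$

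The small parameter is $h$. We track least squares with triangular weights:

$$w_{t,s}=\frac{s-t+n+1}{n},\qquad U_t=\sum_{s\in J_t}w_{t,s}x_s^2,\qquad b_t=\frac1{U_t}\sum_{s\in J_t}w_{t,s}x_sx_{s+1}.$$

**Definition 4.3** (Regular window). Put $\alpha=b_t$ and $e_s=x_{s+1}-\alpha x_s$. The window $X_t$ is *regular* if $|\alpha|<1$, all its entries are at most $3\lambda\sqrt V$ in absolute value, and

$$\Big|\sum_Ix_se_s\Big|\le L\sqrt{V\langle I\rangle},\qquad\Big|\sum_I(e_s^2-1)\Big|\le L\sqrt{\langle I\rangle}\tag{4}$$

for all $I\subset J_t$, with $L=\lambda^3$.

**Lemma 4.4** (One block). *Let $\gamma=1/200$. Suppose $X_0$ is regular, $\alpha=b_0$, and $h$ is below a constant depending only on $\theta$. Put $M=mn$. For either chain there is an event $G$, determined by the first $M$ steps, with $\mathbb P(G^c)\le e^{-c\lambda^2}$. On $G$, the window $X_M$ is regular and*

$$|a_t-\alpha|,\ |b_t-\alpha|\le mu,\qquad|x_t|\le5\lambda\sqrt V\qquad(0\le t\le M).$$

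*With constants depending only on $\theta$, the increment $\Delta=b_M-\alpha$ satisfies*

$$\mathbb E[\Delta;G]=\frac mn\big(-(4+2\theta)\alpha+O(h^\gamma)\big),\qquad\mathbb E[\Delta^2;G]=\frac{4m}{nV}\big(1+O(h^\gamma)\big).$$

The proof is in Appendix B. Since $mu=mh/V$ and $1-|\alpha|\ge1/(2V)$, we have $|a_t|<1$ throughout the block on $G$.

### Step 2. Reaching the unit-root scale

Fix a small constant $\bar h$. From a regular window, run consecutive blocks, with parameters $\alpha_k,V_k,h_k,m_k$ for $k=0,1,\dots$. Stop at the first index $\kappa$ for which either $G$ failed in block $\kappa-1$ or $h_\kappa>\bar h$.

In the first case we say that the run *fails*, and set $\alpha_\kappa=\alpha_{\kappa-1}$. Otherwise it ends at a regular window with $\bar h<h_\kappa\le2\bar h$. In units of $n^2$ tokens, block $k$ lasts $\delta_k=m_k/n$ and begins at $r_k=\sum_{j<k}\delta_j$.

**Lemma 4.5** (Duration of the run). *Let $\theta=0$, and let $X_0$ be regular with $h_0\le\bar h$. For either chain, the run fails with probability $O(\bar h^\gamma)$. For each fixed $s>0$, uniformly in $X_0$,*

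$$\mathbb E\,e^{-4sr_\kappa/\ell}=\frac{1+s(\log V_0)/\ell}{1+s}+O(\bar h^\gamma)+o(1).$$

The proof is in Appendix C.

### Step 3. Time reversal and escape

For a window $x=(x_0,\dots,x_n)$, write

$$S=\sum_{i=0}^{n-1}x_i^2,\quad S^+=\sum_{i=1}^nx_i^2,\quad\Gamma=\sum_{i=0}^{n-1}x_ix_{i+1},\quad\rho=\frac\Gamma{\sqrt{SS^+}},\quad W=\|x\|^2(1-\rho^2).$$

**Lemma 4.6** (Exact reversibility). *Start the balanced chain from the σ-finite measure with density*

$$\mu(x)=\frac{\sqrt n\,e^{-W/2}}{(2\pi)^{n/2}\sqrt{SS^+}}.$$

*For every $t\ge0$, the resulting measure on $(x_{-n},\dots,x_t)$ is invariant under reversing the coordinates. In particular, $\mu$ is an invariant measure.*

**Lemma 4.7** (Escape). *Let $\theta=0$ and fix a sufficiently small $\bar h$. Start the standard chain from a regular window with $\bar h<h\le2\bar h$. With probability at least $1-\bar h-o(1)$, uniformly in that window, $|a_t|>1$ for all $t\ge2n^{7/4}$ and the convergence to $a_\infty$ in Theorem 4.1(b) holds.*

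These lemmas are proved in Appendices D and E.

## 5 Discussion

Consistency and efficiency do not determine how long a predictor can generate stable output. The estimators $(1-\theta/n)a_t$ have both properties for every fixed $\theta$, yet their stable periods can differ by arbitrarily large powers of $N$.

### 5.1 Limitations

We analyze the function that the transformer is meant to represent, not a particular trained network. Part (c) shows that errors of order $1/N$ in that function already matter. A network trained under a prior with a stability margin may therefore behave differently. Part (c) is only a lower bound, and we report no experiments.

### 5.2 Future work

For VAR(1) generation, the stability region is unbounded and has both real and complex unit roots on its boundary. It remains open whether least squares is critical there, and whether Lemma 4.6 has a matrix analogue.

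# Appendix

Appendix A derives the theorem from the lemmas. Appendices B–E prove the lemmas in the order stated.

## A Proof of the main statement

The generator of (3) is $\mathcal LF=2(1-y^2)F''-(4+2\theta)yF'$. Let $\mathbb E_k$ denote expectation given the past at the start of block $k<\kappa$. Lemma 4.4, Taylor's formula and the bound $|\Delta|\le mh/V$ on $G$ give

$$\mathbb E_k[F(\alpha_{k+1})-F(\alpha_k)]=\delta_k\big(\mathcal LF(\alpha_k)+O(h_k^\gamma\|F\|_k)\big).\tag{A.1}$$

Here $\|F\|_k$ is the maximum of $|F'|+|F''|/V_k+|F'''|/V_k^2$ within distance $m_kh_k/V_k$ of $\alpha_k$. For $V(y)=(1-y^2)^{-1}$, differentiation gives

$$\mathcal LV^p=4pV^p\big[1+(2p-\theta)(V-1)\big],\qquad\|V^p\|_k=O_p(V_k^{p+1}).\tag{A.2}$$

By Lemma B.2(iii), the prompt is regular with probability $1-o(1)$, and $b_0\to\alpha_*$ in probability.

**Part (a).** Stop the run when $\alpha_k$ leaves a fixed compact subinterval of $(-1,1)$. Until then $h_k\asymp n^{-1/2}$. On bounded time intervals, the failure probability, the block durations, the jumps and the differences $|a_t-\alpha_k|$ all tend to zero.

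The conditional means and variances in Lemma 4.4 give tightness with continuous limits. By (A.1), every limit solves the stopped martingale problem for $\mathcal L$, which is well posed because the coefficients are smooth in $(-1,1)$. This is the usual diffusion approximation (Ethier and Kurtz, 1986, Section 7.4). The scale density $(1-y^2)^{-1-\theta/2}$ is not integrable at $\pm1$. Hence $Y$ never reaches these points, and the stopping can be removed.

**Part (b).** By Lemmas 4.5 and 4.7, with probability $1-O(\bar h^\gamma)-o(1)$ the limit $a_\infty$ exists as claimed and

$$n^2r_\kappa\le T,\,T'\le n^2r_\kappa+2n^{7/4}+1.$$

Since $(\log V_0)/\ell\to0$, Lemma 4.5 gives

$$\mathbb E\,e^{-4sT/(n^2\ell)}=\frac1{1+s}+O(\bar h^\gamma)+o(1).$$

Let $n\to\infty$ and then $\bar h\to0$. The limit is the Laplace transform of the standard exponential law.

**Part (c).** Fix $0<p'<p<\theta/2$. For small $\bar h$, (A.1) and (A.2) give

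$$\mathbb E_k[V_{k+1}^p-V_k^p]\le\delta_k(C-cV_k^{p+1}).$$

Let $\kappa'$ be the smaller of $\kappa$ and the first $k$ with $r_k\ge n^{p'}$. For a regular prompt with bounded $V_0$, summation yields

$$\mathbb EV_{\kappa'}^p+c\,\mathbb E\sum_{k<\kappa'}\delta_kV_k^{p+1}\le Cn^{p'}.$$

The first term shows that $\mathbb P(h_{\kappa'}>\bar h)=O(n^{p'-p})$. The second bounds the failure probability by the same quantity, because

$$e^{-c\log^2(1/h_k)}\le h_k^{2p+2}\le\delta_kV_k^{p+1}/n^p.$$

Thus $T>n^{2+p'}$ with probability tending to one. ∎

## B Proofs related to averaging over one block

Throughout, $h$ is small and $\tilde O$ hides a fixed power of $\lambda$. We repeatedly use

$$uV=h,\qquad hu=1/n\le h^2,\qquad nVu^2=1.$$

**Lemma B.1** (Concentration). *Let $M\le n/h$, let $\tilde x_{t+1}=\alpha\tilde x_t+\xi_{t+1}$, and let $c_s$ be adapted with $|c_s|\le1$. With probability at least $1-e^{-c\lambda^2}$, for all $t\le M$ and $I\subset[0,M)$,*

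$$|\tilde x_t-\alpha^t\tilde x_0|\le\lambda\sqrt V,\qquad\Big|\sum_Ic_s\xi_{s+1}\Big|\le\lambda\sqrt{\langle I\rangle},\qquad\Big|\sum_I(\xi_{s+1}^2-1)\Big|\le\lambda^2\sqrt{\langle I\rangle}.$$

*Proof.* Take a grid of spacing $\lceil V\rceil$. It has $O(h^{-3})$ points. For grid points and grid intervals, sub-Gaussian and chi-square tail bounds give each inequality, with its right side divided by four, except with probability $2e^{-c\lambda^2}$. Doob's exponential inequality does the same for the partial sums within a cell. Summation by parts bounds $\sum\alpha^{t-1-s}\xi_{s+1}$ over an initial part of a cell by twice the largest partial sum of $(\pm1)^s\xi_{s+1}$, with the sign of $\alpha$. A union bound finishes the proof. ∎

**Lemma B.2** (Recognizing regular windows). *Fix $\alpha$, put $e_s=x_{s+1}-\alpha x_s$, and let $L\ge1$ with $Lh$ small. Suppose the entries of $X_t$ satisfy $x_s^2\le LV$, and (4) holds for all $I\subset J_t$.*

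*(i) We have $|\sum_I(x_s^2-V)|\le4LV^{3/2}\sqrt{\langle I\rangle}$. Both $S_t$ and $2U_t$ equal $nV(1+O(Lh))$. Both $a_t$ and $b_t$ equal $\alpha+O(Lu)$.*

*(ii) If $L=O(\lambda^2)$ and all entries are at most $2\lambda\sqrt V$ in absolute value, then $X_t$ is regular.*

*(iii) An $n$-step AR(1) path with coefficient $\alpha$, started within $\lambda\sqrt V$ of zero, satisfies the hypotheses of (ii) with probability at least $1-e^{-c\lambda^2}$.*

*Proof.* For (i), sum the identity $x_s^2/V=x_s^2-x_{s+1}^2+2\alpha x_se_s+e_s^2$. The claims about $U_t$ and $b_t$ follow because a sum with weights $w_{t,s}$ is an average of $n$ interval sums.

For (ii), put $\delta=\alpha-b_t=O(\lambda^2u)$ and $e'_s=e_s+\delta x_s$. By (i), $u\sum_Ix_s^2=O(\sqrt{V\langle I\rangle})$. Hence $\sum_Ix_se'_s=O(\lambda^2\sqrt{V\langle I\rangle})$, and

$$\sum_I(e_s'^2-e_s^2)=\delta\sum_Ix_s(e_s+e'_s)=\tilde O\big(\sqrt{\langle I\rangle/n}\big).$$

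Replacing $\alpha$ by $b_t$ changes $V$ by a factor $1+\tilde O(h)$, so the window is regular.

Part (iii) is Lemma B.1, with $c_s$ equal to $x_s/(2\lambda\sqrt V)$ truncated to $[-1,1]$. ∎

### Proof of Lemma 4.4

The symmetry $x_s\mapsto(-1)^sx_s$ lets us assume $\alpha\ge0$.

**Part I. A priori bounds.** Put $\zeta_{t+1}=\sigma_t\xi_{t+1}$. Let $y_t=(1-\theta/n)a_t-\alpha$ for $t\ge0$, and $y_t=0$ for $t<0$. Then $e_t=y_tx_t+\zeta_{t+1}$ for $t\ge0$.

Let $\tau$ be the first $t\ge0$ at which

$$|x_t|>5\lambda\sqrt V,\qquad|y_t|>mu/2,\qquad\text{or}\qquad S_t<nV/2.$$

Before $\tau$ we have $\sigma_t^2=1+\tilde O(1/n)$. Let $G$ be the event of Lemma B.1, with $\tilde x_0=x_0$, for the two sequences

$$c_s=\frac{\sigma_sx_s1_{s<\tau}}{6\lambda\sqrt V}\qquad\text{and}\qquad\frac{c_sy_s}{mu}.$$

Work on $G$ and fix $t\le\min(\tau,M)$. We show that $t\ne\tau$.

Splitting into cells of length $\lceil V\rceil$ gives $\sum_{s<t}\alpha^{t-1-s}|\xi_{s+1}|=\tilde O(V)$. Therefore

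$$x_t-\tilde x_t=\sum_{s=0}^{t-1}\alpha^{t-1-s}\big(y_sx_s+(\sigma_s-1)\xi_{s+1}\big)=\tilde O(mh\sqrt V),\tag{B.1}$$

and $|x_t|<5\lambda\sqrt V$. For $I\subset[0,t)$ with $|I|\le n$, substituting $e_s=y_sx_s+\zeta_{s+1}$ gives

$$\sum_Ix_se_s=\tilde O\big(m\sqrt{V\langle I\rangle}\big),\qquad\sum_I(e_s^2-\xi_{s+1}^2)=\tilde O\big(m^2\sqrt{\langle I\rangle/n}\big).\tag{B.2}$$

Together with the regularity of $X_0$, this lets us apply Lemma B.2(i) with $L=\tilde O(m)$. For $0\le j\le t$,

$$S_j,\ 2U_j=nV(1+\tilde O(mh)).\tag{B.3}$$

Since $a_j-\alpha=S_j^{-1}\sum_{J_j}x_se_s$, the sequence $(y_j)_{0\le j\le t}$ varies by $\tilde O(m\sqrt h\,u)$ over $hn$ steps. Over an interval of at most that length, Lemma B.2(i) gives $\sum(x_s^2-V)=\tilde O(m\sqrt h\cdot Vhn)$. Cutting $I$ into $O(1/h)$ such pieces yields

$$\sum_Iy_s(x_s^2-V)=\tilde O(m^2\sqrt h\,u\cdot nV).$$

Define $\eta_s=x_se_s/V$ for $s<0$, and $\eta_s=x_s\zeta_{s+1}1_{s<\tau}/V$ for $s\ge0$. For $I\subset[-n,t)$ with $|I|\le n$, we obtain

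$$\frac1{nV}\sum_Ix_se_s=\frac1n\sum_I(y_s+\eta_s)+\tilde O(m^2\sqrt h\,u).\tag{B.4}$$

Thus $y$ solves, up to an error $\tilde O(m^2\sqrt h\,u)$, the linear equation

$$\tilde y_j=\frac1n\sum_{s\in J_j}\tilde y_s+F_j,\qquad F_j=\frac1n\sum_{s\in J_j}\eta_s,\qquad\tilde y_s=0\quad(s<0).$$

Its solution is $\tilde y_j=F_j+\sum_{k=1}^j\varrho_kF_{j-k}$. Here $\varrho_k=(1+1/n)^{k-1}/n$ for $1\le k\le n$, and each later term is the average of its $n$ predecessors. Consequently

$$0\le\varrho_k\le3/n,\qquad|\varrho_k-\varrho_\infty|\le Ce^{-ck/n}/n$$

for some $\varrho_\infty$.

To check the second bound, suppose $n$ consecutive terms lie in $[p,q]$ and the newer half averages at least $(p+q)/2$. The next $\lfloor n/2\rfloor+1$ terms are at least $p+(q-p)/4$, so all of the next $n$ terms are at least $p+(q-p)/8$. The opposite case is symmetric. Hence the range contracts by a factor $7/8$ every $n$ steps.

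On $G$, we have $F_j=O(\lambda^3u)$ for $j<n$ and $F_j=O(\lambda^2u)$ for $j\ge n$. Also $\sum_{0\le j<t}F_j=\tilde O(\sqrt m\,nu)$, since it is an average of interval sums of $\eta$. It follows that

$$y_t-\tilde y_t=\tilde O(m^3\sqrt h\,u)=O(h^{2/5}u),\qquad\tilde y_t=\varrho_\infty\sum_{0\le j<t}F_j+O\big((\lambda^2+\lambda^3e^{-ct/n})u\big).\tag{B.5}$$

Hence $y_t=\tilde O(\sqrt m\,u)$, and $t\neq\tau$. So $\tau>M$, and (B.1)–(B.5) hold throughout the block.

We record two consequences. By (B.5), $\tilde y$ varies by $\tilde O(u)$ over any window. Applying (B.4) to triangular sums, the difference $d_t=a_t-b_t$ satisfies

$$d_t=\tilde d_t+O(h^{2/5}u),\qquad\tilde d_t:=\tilde y_t-\frac2{n+1}\sum_{s\in J_t}w_{t,s}(\tilde y_s+\eta_s)=\tilde O(u).\tag{B.6}$$

This proves the stated bounds on $a_t$ and $b_t$. Next, $R_t=\sum_{J_t}e_s^2-(a_t-\alpha)^2S_t$. With $\chi_t=n^{-1}\sum_{J_t}(\xi_{s+1}^2-1)$ for $t\ge n$, (B.2) gives

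$$R_t/n-1=\tilde O(n^{-1/2})\quad(t\ge0),\qquad R_t/n-1=\chi_t+\tilde O(m^2/n)\quad(t\ge n).\tag{B.7}$$

**Part II. The last window is regular.** Put $\alpha'=\alpha+y_M$. For $s\in J_M$,

$$e'_s:=x_{s+1}-\alpha'x_s=\zeta_{s+1}+(y_s-y_M)x_s,$$

and $y_s-y_M=O(\lambda^2u)$ by (B.5). Hence $\sum_Ix_se'_s=O(\lambda^2\sqrt{V\langle I\rangle})$. The identity $e_s'^2-e_s^2=-y_Mx_s(e_s+e_s')$ and (B.2) give $\sum_I(e_s'^2-1)=O(\lambda^2\sqrt{\langle I\rangle})$.

By (B.1) and $\alpha^n\le e^{-1/(2h^2)}$, the entries of $X_M$ are at most $\frac32\lambda\sqrt V$ in absolute value. Passing from $\alpha$ to $\alpha'$ changes $V$ by a factor $1+O(mh)$. Lemma B.2(ii), applied at $\alpha'$, proves regularity.

**Part III. Expansion of the increment.** Put $g_t=x_t^2-S_t/n$. The triangular weights give the exact identities

$$U_{t+1}-U_t=g_t,\qquad U_{t+1}(b_{t+1}-b_t)=x_t\zeta_{t+1}+d_tg_t-\frac\theta n a_tx_t^2.\tag{B.8}$$

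Divide by $U_{t+1}$, which is known at time $t$, and sum over $0\le t<M$. The first term gives the martingale $\mathcal M_1=\sum x_t\zeta_{t+1}/U_{t+1}$. The last gives $-2\theta\alpha m/n+\tilde O(m^2h/n)$.

For the middle term, we separate the rapidly varying parts of $a_t$ and $b_t$. With $q_s=(x_{s+1}-x_s)^2$, define

$$\bar a_t=1-\frac{\sum_{J_t}q_s}{2S_t}=a_t-\frac{x_t^2-x_{t-n}^2}{2S_t},\qquad\bar b_t=1-\frac{\sum_{J_t}w_{t,s}q_s}{2U_t}=b_t-\frac{g_t}{2U_t}.$$

Put $\bar d_t=\bar a_t-\bar b_t=d_t+\tilde O(1/n)$ and $H_t=x_t^2/V-1$. By (B.3),

$$\sum_t\frac{(d_t-\bar d_t)g_t}{U_{t+1}}=-\frac1{n^2}\sum_t(H_t+H_{t-n})H_t+\tilde O(m^2h/n).\tag{B.9}$$

Squaring (2) and using $S_{t+1}=R_t+a_t^2S_t$ gives

$$(1-\bar a_t^2)g_t=g_t-g_{t+1}+\big[2(\alpha+y_t)x_t\zeta_{t+1}+\zeta_{t+1}^2-\sigma_t^2\big]+(1-R_t/n)+\tilde O(h^2).\tag{B.10}$$

Multiply this equation by

$$f_t=\frac{\bar d_t}{(1-\bar a_t^2)U_{t+1}}=\frac{2\bar d_t}n(1+\tilde O(mh))=\tilde O(u/n)$$

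and sum. The square brackets contribute a second martingale $\mathcal M_2$. Summation by parts gives

$$\sum_{t<M}f_t(g_t-g_{t+1})=\sum_{t<M-1}(f_{t+1}-f_t)g_{t+1}+\tilde O(h/n).$$

To compute the increments of $f$, put $\psi_t=q_t-2(1-\alpha)x_t^2$ and $k_t=1+q_t+q_{t-n}$. The definitions give

$$-2S_{t+1}(\bar a_{t+1}-\bar a_t)=q_t-q_{t-n}-2(1-\bar a_t)(x_t^2-x_{t-n}^2)=\psi_t-\psi_{t-n}+\tilde O(mh),$$

$$-2U_{t+1}(\bar b_{t+1}-\bar b_t)=q_t-2(1-\bar b_t)x_t^2+2\bar d_tS_t/n=\psi_t+\tilde O(mh).$$

The denominator of $f_t$ has relative increments $\tilde O(k_t/n)$. Therefore

$$f_{t+1}-f_t=\frac{\psi_t+\psi_{t-n}+\tilde O(mhk_t)}{n^2V}.$$

Since $q_s\le2e_s^2+\tilde O(1)$, the sum of $k_t$ over any $n$ consecutive steps is $\tilde O(n)$. Combining (B.8)–(B.10), on $G$ we have

$$\Delta=\mathcal M_1+\mathcal M_2+\frac1{n^2}\sum_{t<M}\Phi_t+\sum_{t<M}f_t(1-R_t/n)-\frac{2\theta\alpha m}n+\tilde O(1/n),\tag{B.11}$$

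where

$$\Phi_t=(\psi_t+\psi_{t-n})H_{t+1}-(H_t+H_{t-n})H_t.$$

**Part IV. Expectations.** In $\mathcal M_1$ and $\mathcal M_2$, replace each predictable coefficient by zero whenever it exceeds the bound established on $G$. This changes nothing on $G$. The resulting martingales have mean zero, and their $L^4$ norms are $\tilde O(\sqrt m\,u)$ and $\tilde O(\sqrt m/n)$, respectively.

In each of the two sums in (B.11), the terms with $t<n$ contribute $\tilde O(1/n)$. For $t\ge n$, (B.1) allows us to replace $x$ by $\tilde x$ in $\Phi_t$, at total cost $\tilde O(m^2h/n)$. Indeed, $H_t$ changes by $\tilde O(mh)$ and $\psi_t$ by $\tilde O(mh(1+\xi_{t+1}^2))$.

For the stationary Gaussian AR(1) process,

$$\mathbb EH_t^2=2,\qquad\mathbb E[\psi_tH_{t+1}]=2(1-\alpha)^2V-4(1-\alpha)\alpha^2V=2-4\alpha.$$

For $\tilde x$ and $t\ge n$, the initial condition and the terms indexed by $t-n$ affect the expectation by $\tilde O(\alpha^{n-1})$, which is negligible. Thus $\Phi_t$, evaluated on $\tilde x$, has mean $-4\alpha$ up to this error.

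By (B.6) and (B.7), the second sum in (B.11) equals

$$-\frac2n\sum_{n\le t<M}\tilde d_t\chi_t+\tilde O(1/n).$$

The displayed sum has mean zero. Indeed, $\tilde d_t$ is linear in $\eta$ with deterministic coefficients, and $\mathbb E[\eta_s(\xi_{j+1}^2-1)]=0$ for all $s$ and all $j\ge0$. For $s\ne j$ this follows by conditioning, and for $s=j$ from $\mathbb E[\xi(\xi^2-1)]=0$.

Each variable whose unrestricted mean we have used has $L^2$ norm at most $h^{-C}/n$. By Cauchy–Schwarz, restricting it to $G$ changes its mean by $O(h/n)$. Hence

$$\mathbb E[\Delta;G]=-(4+2\theta)\alpha m/n+\tilde O(1/n).$$

This is the first moment estimate, because $\tilde O(1/m)=O(h^\gamma)$.

Finally, (B.11) shows that $(\Delta-\mathcal M_1)1_G$ has $L^2$ norm $\tilde O(m/n)=\tilde O(\sqrt m\,h)\cdot\sqrt m\,u$. On $G$, the predictable quadratic variation of $\mathcal M_1$ is

$$\sum_{t<M}\frac{\sigma_t^2x_t^2}{U_{t+1}^2}=4mu^2(1+\tilde O(mh)).$$

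The truncation and the $L^4$ bound make the contribution of $G^c$ negligible. This proves the second moment estimate. ∎

## C Proof of the duration estimate

Let $\theta=0$ and $p=\gamma/2$. By (A.2), $\mathcal LV^p\ge8p^2V^{p+1}$. Apply (A.1) to $(V/n)^p=h^\gamma$. For small $\bar h$ the error is absorbed, and summation gives

$$\mathbb E\sum_{k<\kappa}\delta_kV_kh_k^\gamma\le C\bar h^\gamma.\tag{C.1}$$

In particular, $\kappa$ is finite almost surely. Since $\delta_kV_k\ge h_k^2$, the failure probability of block $k$ is at most $\delta_kV_kh_k^\gamma$. This proves the first claim of Lemma 4.5.

Differentiating (A.2) in $p$ at zero gives

$$\mathcal L\log V=4,\qquad\mathcal L(\log V)^2=8\log V+16(V-1).$$

The corresponding norms in (A.1) are $O(V_k)$ and $O(\ell V_k)$. Using (C.1) and $V_\kappa\le n$, we get

$$\mathbb Er_\kappa\le C\ell,\qquad\mathbb E\sum_{k<\kappa}\delta_kV_k\le C\ell^2.$$

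Since $\log V\le\log\ell+V/\ell$, it follows that

$$\mathbb E\sum_{k<\kappa}\delta_k\log V_k=o(\ell^2).\tag{C.2}$$

Consider the bounded process $Z_k=e^{-4sr_k/\ell}(1+s(\log V_k)/\ell)$. In (A.1), the drift $\mathcal L\log V=4$ cancels the leading change of the exponential factor. Thus

$$\mathbb E_k[Z_{k+1}-Z_k]=O_s\big(\delta_k(\log V_k)/\ell^2+\delta_kV_kh_k^\gamma/\ell\big).$$

By (C.1) and (C.2), $\mathbb EZ_\kappa=Z_0+o(1)$. Unless the run fails, $(\log V_\kappa)/\ell=1+o(1)$. Lemma 4.5 follows. ∎

## D Proof of exact reversibility

Given $x=(x_0,\dots,x_n)$, the next token of the balanced chain is Gaussian with mean $\Gamma x_n/S$ and variance $S^+/S$. The product of its density with $\mu(x)$ is a constant times $(S^+)^{-1}e^{-\Psi/2}$, where

$$\Psi=\|x\|^2\Big(1-\frac{\Gamma^2}{SS^+}\Big)+\frac{S}{S^+}\Big(x_{n+1}-\frac{\Gamma x_n}S\Big)^2.$$

Expanding and using $\|x\|^2=S+x_n^2$ gives

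$$\Psi=\frac{\big(\sum_{i=0}^nx_i^2\big)\big(\sum_{i=1}^{n+1}x_i^2\big)-\big(\sum_{i=0}^nx_ix_{i+1}\big)^2}{\sum_{i=1}^nx_i^2}.$$

Both $\Psi$ and $S^+$ are unchanged by reversing $(x_0,\dots,x_{n+1})$.

Write $X^\leftarrow$ for a reversed window and $Q$ for the density of the new token. Since $\mu(X^\leftarrow)=\mu(X)$, we have proved

$$\mu(X_0)\,Q(X_0,X_1)=\mu(X_1)\,Q(X_1^\leftarrow,X_0^\leftarrow).$$

Multiplying these identities along a path proves Lemma 4.6. ∎

## E Proofs related to escape from the stable region

We use the window notation of Step 3, with $a=\Gamma/S$ and $R=S^+(1-\rho^2)$. Thus

$$W=R\,(1+x_0^2/S^+),\qquad(1-a^2)S=R+x_0^2-x_n^2.\tag{E.1}$$

Define four reversal-invariant sets, the last depending on a constant $\Lambda\ge1$:

$$\begin{aligned}
\mathcal B&=\{S,S^+\ge n^{-10},\ \max|x_i|\le n^{11}\},\\
D^+&=\mathcal B\cap\{n/2\le W\le2n,\ \ x_0^2,x_n^2\le\ell^{3/2}\|x\|^2/n\},\\
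D&=D^+\cap\{\max|x_i|\le n^{10}\},\\
K&=D\cap\Big\{\max x_i^2\le\Lambda n,\ \sum_{i\le n/2}x_i^2\ge\frac{n^2}\Lambda,\ \sum_{i\ge n/2}x_i^2\ge\frac{n^2}\Lambda\Big\}.
\end{aligned}$$

On $D^+$, for large $n$, we have $S\ge n/4$, $S^+/S=1+O(\ell^{3/2}/n)$ and $n/3\le R\le2n$. Let $\tau_D$ be the exit time from $D$. Call a set *negligible* if its $\mu$-measure is $O(n^{-k})$ for every $k$.

**Lemma E.1** (Sizes of sets).

*(i) The set $\mathcal B\setminus D^+$ is negligible.*

*(ii) We have $\mu(D)\le C$, $\mu(D\cap\{S\ge n^{3/2}\})\le Cn^{-1/2}$, and*

$$\mu\big(D^+\cap\{S\ge n^{19},\ \big||a|-1\big|\le n^{-3}\}\big)\le C\ell n^{-3}.$$

*(iii) Outside a negligible set, every window in $D$ with $n^{3/2}/2\le S\le n^{3/2}$ is regular with $V\le n^{0.51}$.*

*Proof.* Let $\phi$ be the standard Gaussian density. Integrating over $\alpha$ shows that

$$\mu(x)=\omega(x)\int_{\mathbb R}\prod_{i<n}\phi(x_{i+1}-\alpha x_i)\,d\alpha,\qquad\omega(x)=\sqrt{\frac n{2\pi S^+}}\,e^{-x_0^2R/(2S^+)}.$$

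More than half of this integral comes from $|\alpha-a|\le S^{-1/2}$. Write $\mathbb E_{\alpha,x_0}$ for the AR(1) process with coefficient $\alpha$ started at $x_0$. Then

$$\mu(A)\le2\iint\mathbb E_{\alpha,x_0}\big[\omega;\ A,\ |\alpha-a|\le S^{-1/2}\big]\,d\alpha\,dx_0.\tag{E.2}$$

For $A\subset\mathcal B$, the weight $\omega$ and both ranges of integration are bounded by powers of $n$.

(i) In (E.2), $R$ differs from a $\chi^2_n$ variable by at most one. So $\mathcal B\cap\{|R-n|>n/4\}$ is negligible. On the remainder, $x_0^2>\ell^{3/2}S^+/n$ makes $\omega$ superpolynomially small. Now use (E.1) to control $W$, and reversal to control $x_n$.

(ii) On $D^+\cap\{s\le S\le2s\}$ we have $\omega\le C\sqrt{n/s}\,e^{-cnx_0^2/s}$. By (E.2), the part of this set where $a$ lies in an interval of length $\varepsilon$ has measure at most $C(\varepsilon+s^{-1/2})$. By (E.1), the whole set satisfies $||a|-1|\le2n/s+2\ell^{3/2}/n$. Sum over the $O(\ell)$ relevant dyadic values of $s$.

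(iii) Here (E.1) gives $1-a^2\asymp n^{-1/2}$. Every $\alpha$ contributing to (E.2) therefore has $V\asymp\sqrt n$ and $\lambda\asymp\ell$. Also $x_0^2\le C\ell^{3/2}V\le\lambda^2V$. Apply Lemma B.2. ∎

**Lemma E.2** (Occupation bound). *Start the balanced chain from a subprobability density at most $C_0n\mu1_K$. For large $n$ and every measurable set $A$,*

$$\mathbb E\,\#\{t\le\tau_D:X_t\in A\}\le C(C_0,\Lambda)\,n^2\mu(A).$$

*Proof.* **Part I. Visits to $K$.** We first show that, from any point of $K$, the expected number of visits to $K$ before $\tau_D$ is $O_\Lambda(n)$.

Put $v_t=S_t/n$ and $z_t=x_t/\sqrt{v_t}$. Then

$$z_{t+1}=\rho_tz_t+\frac{\xi_{t+1}}{\sqrt{v_t}},\qquad U_{t+1}-U_t=v_t(z_t^2-1),\qquad v_t\ge\frac{U_t}n,\qquad v_{t+1}\le v_t\Big(1+\frac{z_t^2}n\Big).$$

On $D$ we also have $0\le1-\rho_t^2\le2/v_t$. Let $\Pi_t=\prod_{s<t}\rho_s$. Realizing the Gaussian noises as increments of a Brownian motion $B$, we may write

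$$z_t=\Pi_t\big(z_0+B(\vartheta_t)\big),\qquad\vartheta_t=\sum_{s<t}\frac1{v_s\Pi_{s+1}^2}.$$

Put $n_1=\lfloor n/4\rfloor$. The definition of $K$ gives $|z_0|\le\Lambda$, $v_t\ge n/\Lambda$ for $t\le n_1$, and $U_{n_1}\ge n^2/(4\Lambda)$.

Suppose $t\le\tau_D$ and $|z_s|\ge2$ for $n_1\le s<t$. Then $U$ grows by a factor at least $1+1/n$ at each of these steps. Hence

$$\sum_{s<t}1/v_s\le9\Lambda,\qquad|\Pi_t|\ge\beta:=e^{-18\Lambda},\qquad\vartheta_t\le\vartheta^*:=9\Lambda/\beta^2.$$

Put $Z=\Lambda+3/\beta$. If $|z_s|\le Z$ for $s<n_1$, then $v_s\le\Lambda ne^{Z^2}$ for those $s$. Thus $\vartheta_{n_1}\ge\vartheta_*:=e^{-Z^2}/(5\Lambda)$.

The event

$$|z_0+B|\le Z\ \text{ on }[0,\vartheta^*],\qquad z_0+B\ge2/\beta\ \text{ on }[\vartheta_*,\vartheta^*]$$

has probability at least some $p(\Lambda)>0$, uniformly in $|z_0|\le\Lambda$. On this event, induction gives $|z_t|\ge2$ for $n_1\le t\le\tau_D$. After $O_\Lambda(n)$ steps, the chain has either left $D$ or has $U_t>\Lambda n^2$ until it does so. In both cases it makes no further visit to $K$ before $\tau_D$. The strong Markov property proves the claim.

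**Part II. Reversal.** By Lemma 4.6,

$$\int_K\mu(dx)\,\mathbb P_x(X_1,\dots,X_{t-1}\in D,\ X_t\in A)=\int_{A^\leftarrow}\mu(dx)\,\mathbb P_x(X_1,\dots,X_{t-1}\in D,\ X_t\in K).$$

Sum over $t\ge0$. By Part I, the right side is at most $Cn\mu(A)$. Multiply by $C_0n$. ∎

### Proof of Lemma 4.7

Constants may now depend on $\bar h$. Call a window *explosive* if

$$|x_n|>n^{10},\qquad R\le2n,\qquad n^{-3}<|a|-1\le3\ell^{3/2}/n.$$

Parts I and II concern the balanced chain.

**Part I. Entering $K$.** On the event $G$ of Lemma 4.4, the estimates of Appendix B show that $X_{2n}\in K$ for a suitable $\Lambda=\Lambda(\bar h)$ and all large $n$. They also give $\sigma_t^2=1+O(1/n)$ for $t<2n$.

Over these $2n$ steps, the log-likelihood ratio of the chain against the AR(1) process with coefficient $\alpha=b_0$ is

$$\sum_{t<2n}\Big(\tfrac12(e_t^2-\xi_{t+1}^2)-\log\sigma_t\Big).$$

By (B.2), this is at most a constant on $G$. Let $G'\supset G$ be the event, determined by the first $2n$ steps, that these three properties hold. Then $\mathbb P(G')\ge1-\bar h$.

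Under the AR(1) law, the oldest entry of $X_{2n}$ has variance of order $n$. The window therefore has density at most $Cn^{-1/2}(2\pi)^{-n/2}e^{-R/2}$. On $K$, (E.1) gives

$$\mu\ge cn^{-3/2}(2\pi)^{-n/2}e^{-R/2}.$$

Thus the law of $X_{2n}$ restricted to $G'$ has density at most $Cn\mu1_K$. Restart the clock at $2n$ and apply Lemma E.2.

**Part II. Leaving $D$.** Lemmas E.1 and E.2 give $\mathbb E\tau_D\le Cn^2$. From a window in $D$, the next window lies outside $\mathcal B$ only if the new token has absolute value below $n^{-5}$ or above $n^{11}$. This has conditional probability $O(n^{-5})$.

Together with Lemmas E.1(i), E.1(ii) and E.2, this shows that, outside an event of probability $o(1)$, the exit window lies in $D^+\setminus D$ and satisfies $||a|-1|>n^{-3}$. Here we used that windows in $D^+\setminus D$ have $S\ge n^{19}$. Only the newest entry of the exit window exceeds $n^{10}$. Hence (E.1) gives $1-a^2\le2n^{-18}$, and the exit window is explosive.

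Next we show that a return to $\{S\le n^{3/2}\}$ before $\tau_D$ has probability $o(1)$. At the first such return, $S\ge n^{3/2}/2$. By Lemmas E.1(iii) and E.2, outside an event of probability $o(1)$ that window is regular with $V\le n^{0.51}$.

Apply Lemma 4.5 from this window, with $s=1$ and a sufficiently small absolute threshold. It gives $\mathbb Ee^{-4r_\kappa/\ell}\le4/5$ and failure probability at most $1/100$. By Markov's inequality, with conditional probability at least $1/10$ the run succeeds and lasts at least $n^2\ell/40$ steps. During such a run $|x_t|\le\sqrt n$, so an explosive exit cannot occur. Consequently

$$\tfrac1{10}\,\mathbb P(\text{return before }\tau_D)\le\mathbb P(\tau_D\ge n^2\ell/40)+o(1)\le C/\ell+o(1).$$

The expected time spent in $\{S\ge n^{3/2}\}$ before $\tau_D$ is at most $Cn^{3/2}$, by Lemmas E.1(ii) and E.2. Therefore $\tau_D\le n^{7/4}$ outside an event of probability $o(1)$.

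**Part III. Returning to unit noise.** Restore the original clock. We have shown that, with probability at least $1-\bar h-o(1)$, the balanced chain reaches an explosive window within $2n^{7/4}$ steps, and $|S_{t+1}/S_t-1|\le\ell^2/n$ at every earlier step.

Stop both chains when this last inequality first fails, or after $2n^{7/4}$ steps. Their transition kernels have equal means, so each step contributes $O(\ell^4/n^2)$ to the relative entropy. The total is $O(\ell^4n^{-1/4})$. By Pinsker's inequality, the same conclusion holds for the standard chain.

**Part IV. Explosion is permanent.** Start the standard chain at time $0$ from an explosive window, and put $\varepsilon=n^{-3}/8$. With probability $1-o(1)$,

$$|\xi_t|\le\sqrt n(1+\varepsilon)^t\qquad\text{for all }t\ge1.$$

On this event we prove by induction that

$$|a_t-a_0|\le4\varepsilon,\qquad|x_{t+1}|\ge(1+3\varepsilon)|x_t|.\tag{E.3}$$

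At each step the second inequality follows from the first, since $|a_0|>1+8\varepsilon$ and $|x_t|\ge n^{10}(1+3\varepsilon)^t$.

For the first inequality, set $a_s=a_0$ for $s<0$. The errors $x_{s+1}-a_sx_s$ are then the initial residuals for $s<0$, and the noises for $s\ge0$. For $t\ge1$, Cauchy–Schwarz gives

$$\Big|a_t-\sum_{s\in J_t}\frac{x_s^2}{S_t}\,a_s\Big|\le\frac{2n(1+\varepsilon)^t}{|x_{t-1}|}\le4n^{-9}(1+\varepsilon)^{-t}.$$

Thus $a_t$ is a convex combination of earlier values, up to errors whose sum is at most $32n^{-6}<4\varepsilon$. This proves (E.3).

For $t\ge n$, the weight on $a_{t-1}$ is at least $1/n$. So the range of $n$ consecutive coefficients contracts by a factor at most $1-n^{-n}$ every $n$ steps, up to summable errors. Their maximum is nonincreasing up to the same errors. Hence $a_t$ converges, and (E.3) gives $1<|a_\infty|\le1+\ell^2/n$. Finally, $\xi_{t+1}/x_t\to0$, so $x_{t+1}/x_t\to a_\infty$. ∎
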